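# How Deep Are the Local Minima of a Skip Connection Network with Many Outputs?

Claude

*Autonomous unpublished manuscript*

## Abstract

The landscape guarantees for the residual unit $W(x+Vg(\theta,x))$ assume that the number of outputs is at most the width $r$ of the skip connection. Wang et al. [2020] remarked that beyond this range the sub-level sets should stay connected if the loss is well conditioned. We show that they need not, and we compute how deep the valleys can be. Suppose the loss has condition number $\kappa$, and there are at least $2r$ outputs and $r$ branch features. Above the level of the best linear predictor, the worst-case depth is exactly the fraction
$$\max\left\{\frac{\kappa}{\kappa+r-1},\ \frac{\kappa-1}{\kappa+1}\right\}$$
of the improvement over the zero predictor. For the squared loss this is $1/r$. For every $\kappa>1$ it stays bounded away from zero as the width grows. The same method gives exact barrier heights for rank-constrained convex optimization. In particular, in matrix sensing with restricted isometry constant $\delta\ge 1/2$, the sharp factor by which the loss may have to rise on the way to the ground truth is $1/(4\delta(1-\delta))$.

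## 1 Introduction

A skip connection is meant to make a nonlinear branch harmless, because the network can always switch the branch off. The simplest test of this idea compares the two models
$$f_\xi(x)=W\big(x+Vg(\theta,x)\big),\qquad \xi=(W,V,\theta),\tag{1}$$
$$f_W(x)=Wx.\tag{2}$$
Here $x\in\mathbb R^r$, the branch $g(\theta,x)\in\mathbb R^{d_z}$ is arbitrary, and there are $d_y$ outputs. If the loss is convex and differentiable and $d_y\le\min\{r,d_z\}$, no local minimum of (1) is worse than the optimum of (2) [Shamir, 2018; Kawaguchi and Bengio, 2019].

Wang et al. [2020] studied skip connections through sub-level sets and the *depth* of local minima, which is the rise in loss needed to pass from one valley to another. Their Remark 4.1 considers $d_y>\min\{r,d_z\}$. It states without proof that the sub-level sets remain connected when the condition number of the loss is close to one. Having many outputs is common: a decoder or a vocabulary-sized head is much wider than the stream that feeds it. This suggests two questions.

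1. With many outputs, how far must the loss rise before the branch can be switched off?
2. Does this depth vanish as the skip connection becomes wider?

We answer both. Let $F$ be the loss of (1), let $F^*$ be the optimal loss of (2), and let $F_0$ be the loss of the zero predictor. Two points of loss at most $\lambda\le F_0$ can always be joined through $W=0$, with a rise of $F_0-\lambda$. We measure depth as a fraction of this trivial bound.

**Theorem 1** (informal). *Over all data, branches, convex losses of condition number $\kappa$, and levels $\lambda\ge F^*$, the largest relative depth is as follows.*

| Regime | Largest relative depth |
|---|---|
| $d_y<r$ | $0$ |
| $d_y=r$ or $d_y=r+1$ | $\dfrac{\kappa}{\kappa+r-1}$ |
| $d_y\ge 2r$ and $d_z\ge r$ | $\max\left\{\dfrac{\kappa}{\kappa+r-1},\dfrac{\kappa-1}{\kappa+1}\right\}$ |

*In all other cases our bounds determine it within a factor of four, and exactly if $\kappa=1$.*

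The two terms have different causes. The first is the cost of reversing the orientation of the stream, and it decays with the width. The second is the cost of turning the $r$-dimensional range of $W$ inside the output space, and it does not decay. For $\kappa=3$, a network of any width may have to give up half of its improvement to reach an equally good linear predictor.

## 2 Related Work

The guarantee of Shamir [2018] was extended to vector outputs by Kawaguchi and Bengio [2019], and to models with several blocks by Yun et al. [2019] and Chen et al. [2021]. These results concern the values of critical points and local minima. Barriers between components of sub-level sets were bounded for wide two-layer ReLU networks by Freeman and Bruna [2017] and Baturin [2026], and for a wide ReLU layer with a residual branch by Wang et al. [2020]. In those works the last hidden layer is wider than the output.

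For linear networks with a bottleneck, the squared loss has no spurious valleys [Venturi et al., 2019], but other convex losses can have bad local minima [Trager et al., 2020]. So the qualitative danger of a bottleneck is known. For optimization over matrices of rank at most $r$, two thresholds are also known.

- Second-order critical points are at least as good as every matrix of rank $l<r/\kappa^2$ [Liu and Barber, 2020; Ha et al., 2018].
- If the unconstrained minimizer has rank $l$, there are no spurious local minima when $\delta=\frac{\kappa-1}{\kappa+1}<1/(1+\sqrt{l/r})$, and this threshold is sharp [R. Zhang, 2021; McRae and Zhang, 2026; T. Zhang, 2024].

These results address whether bad minima exist. Theorems 5 and 6 give the exact worst-case barrier for every $\kappa$ and $l/r$, and the two thresholds are the points where those barriers become zero. We know of no earlier sharp barrier beyond the thresholds.

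Several of our ingredients are borrowed. We use the quadratic majorant that underlies projected gradient descent. Lemma 3 is classical, and is an instance of the two-piece property studied by Banchoff [1970]. The matrix weight in Lemma 4 was suggested by the variational formula for the spectral $k$-support norm [McDonald et al., 2014]. Examples built from orthogonal low-rank matrices go back to R. Zhang et al. [2018].

## 3 Preliminaries: Pass Heights and Quadratic Majorants

Write $\Omega_F(\lambda)=\{\xi:F(\xi)\le\lambda\}$. The *pass height* between two points is
$$h(\xi_A,\xi_B)=\inf_\gamma\ \sup_t F(\gamma(t)),$$
where $\gamma$ ranges over continuous paths joining them.

A $C^1$ function $\Phi$ on a Hilbert space is *$\kappa$-conditioned* if $\Phi-\frac12\|\cdot\|^2$ and $\frac\kappa2\|\cdot\|^2-\Phi$ are both convex. Up to scaling, this covers every function with Hessian eigenvalues in $[a,\kappa a]$, $a>0$.

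Matrix norms are Frobenius norms. We write $\mathcal M_r$ for the set of matrices of rank at most $r$, $\mathrm{Gr}(j,n)$ for the manifold of $j$-dimensional subspaces of $\mathbb R^n$, and $\Pi_E$ for the orthogonal projection onto $E$. Throughout,
$$\delta=\frac{\kappa-1}{\kappa+1},\qquad \psi(u)=\frac{\kappa u}{1+(\kappa-1)u}.$$
The function $\psi$ is increasing and concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi(1)=1$.

We obtain paths by moving a connected set through the landscape.

**Lemma 2.** *Let $T$ be an interval or a connected manifold, and let $O_t$, $t\in T$, be nonempty path-connected subsets of a topological space. Suppose that near each point of $T$ there is a continuous selection $t\mapsto\xi(t)\in O_t$. Then $\bigcup_tO_t$ is path connected.*

*Proof.* The selections show that the path component of the union containing $O_t$ is locally constant in $t$. ∎

If $O_t$ is defined by strict inequalities that are continuous in $t$, constant selections suffice.

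**Lemma 3.** *Let $M$ be symmetric with eigenvalues $\mu_1\ge\dots\ge\mu_n$, and put $q(E)=\operatorname{tr}(M\Pi_E)$. If $c<\mu_1+\dots+\mu_j$, then $\{E\in\mathrm{Gr}(j,n):q(E)>c\}$ is nonempty and path connected. Consequently, for any matrix $S$ and any $c$, the set $\{Z\in\mathcal M_r:\|Z-S\|^2<c\}$ is empty or path connected.*

*Proof.* By compactness, each component contains a local maximum $E$ of $q$. Rotating a unit vector $v\in E$ toward a unit vector $w\in E^\perp$ shows that $v^\top Mw=0$ and $v^\top Mv\ge w^\top Mw$. Hence $E$ is spanned by $j$ leading eigenvectors. Such subspaces form a Grassmannian of the $\mu_j$-eigenspace, which is connected.

For the second claim, let $S$ have $n$ columns. We may assume $r<n$, since otherwise the set is convex. Take $M=S^\top S$. For $E\in\mathrm{Gr}(r,n)$, the matrices with $Z=Z\Pi_E$ and $\|Z-S\|^2<c$ form a convex set. It is nonempty exactly when $q(E)>\|S\|^2-c$, and it then contains $S\Pi_E$. Apply Lemma 2. ∎

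Now let $\Phi$ be a $\kappa$-conditioned function of a matrix. For any $X$, define
$$S_X=X-\tfrac1\kappa\nabla\Phi(X),\qquad c_X=\Phi(X)-\tfrac\kappa2\|X-S_X\|^2,\qquad U_X(Z)=c_X+\tfrac\kappa2\|Z-S_X\|^2 .$$
Then $U_X\ge\Phi$, with equality at $X$. By Lemma 3, the strict sub-level sets of $U_X$ on $\mathcal M_r$ are path connected, even when $X\notin\mathcal M_r$. The next lemma shows when they are nonempty.

**Lemma 4.** *Let $\Pi_A,\Pi_B$ be orthogonal projections with $A\Pi_A=A$ and $B\Pi_B=B$. Let $\alpha,\beta\ge0$ with $\alpha+\beta\le1$. Put $X=\alpha A+\beta B$, $K=\alpha\Pi_A+\beta\Pi_B$ and $S=S_X$. Then*
$$c_X+\tfrac\kappa2\Big(\|S\|^2-\operatorname{tr}\big(S^\top S\,\psi(K)\big)\Big)\le\alpha\Phi(A)+\beta\Phi(B)+(1-\alpha-\beta)\Phi(0).\tag{3}$$

*Proof.* The rows of $X$ lie in the range of $K$, so $X=RK$ for some $R$. We can expand $\langle R,X\rangle$ in two ways:
$$\langle R,X\rangle=\alpha\|R\Pi_A\|^2+\beta\|R\Pi_B\|^2=\alpha\langle R\Pi_A,A\rangle+\beta\langle R\Pi_B,B\rangle .$$
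Cauchy–Schwarz gives $\langle R,X\rangle\le\alpha\|A\|^2+\beta\|B\|^2$.

The matrix $Y=(R+(\kappa-1)X)/\kappa$ satisfies $Y\psi(K)=X$. Expanding $\langle S-Y,(S-Y)\psi(K)\rangle\ge0$ gives
$$2\langle S,X\rangle-\operatorname{tr}\big(S^\top S\,\psi(K)\big)\le\langle Y,X\rangle .$$
The left side of (3) is therefore at most
$$\Phi(X)+\tfrac\kappa2\big(\langle Y,X\rangle-\|X\|^2\big)=\Phi(X)-\tfrac12\|X\|^2+\tfrac12\langle R,X\rangle .$$
Use the bound on $\langle R,X\rangle$ and the convexity of $\Phi-\frac12\|\cdot\|^2$ on the triangle with vertices $A,B,0$. ∎

## 4 Warm up: Rank-constrained Case

For fixed $\theta$, model (1) applies the matrix $[W,WV]\in\mathcal M_r$ to the features $(x,g)$. We first allow all of $\mathcal M_r$. In this section $\Phi$ is $\kappa$-conditioned with $\kappa>1$, pass heights are those of $\Phi$ on $\mathcal M_r$, and $\rho=l/r$ with $1\le l\le r$.

**Theorem 5.** *Let $A\in\mathcal M_r$ and $B\in\mathcal M_l$ satisfy $\Phi(A),\Phi(B)\le\lambda\le\Phi(0)$. Then*
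$$h(A,B)\le\lambda+D_\rho\,(\Phi(0)-\lambda),\qquad D_\rho=\frac{(\kappa\sqrt\rho-1)_+^2}{(\kappa-1)(1+\kappa\rho)} .$$
*For every $\kappa,r,l$, equality holds for some quadratic $\Phi$ and some $A,B$ with $\lambda<\Phi(0)$. When $l=r$, the constant is $D_1=\delta$.*

*Proof.* Put $s=1-D_\rho$. We first show that
$$\psi(\alpha)+\rho\,\psi(\beta)\le1\qquad\text{whenever }\alpha,\beta\ge0,\ \alpha+\beta=s.\tag{4}$$
The case $\rho<\kappa^{-2}$ follows from the case $\rho=\kappa^{-2}$, so assume $\kappa\sqrt\rho\ge1$. Then
$$2+(\kappa-1)s=\frac{\kappa(1+\sqrt\rho)^2}{1+\kappa\rho}\ge2,$$
so $s\in[0,1]$. With $u=1+(\kappa-1)\alpha$ and $v=1+(\kappa-1)\beta$, Cauchy–Schwarz gives
$$\frac1u+\frac\rho v\ge\frac{(1+\sqrt\rho)^2}{u+v}=\rho+\frac1\kappa.$$
Since $\psi(\alpha)+\rho\psi(\beta)=\frac{\kappa}{\kappa-1}\big(1+\rho-\frac1u-\frac\rho v\big)$, this proves (4).

Fix $\Lambda>s\lambda+(1-s)\Phi(0)$, and put
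$$X_t=s\big((1-t)A+tB\big),\qquad O_t=\{Z\in\mathcal M_r:U_{X_t}(Z)<\Lambda\}.$$
Apply Lemma 4 with the projections onto the row spaces of $A$ and $B$. Rotfel'd's inequality [1969] states that $\operatorname{tr}\psi(P+Q)\le\operatorname{tr}\psi(P)+\operatorname{tr}\psi(Q)$ for positive semidefinite $P,Q$ and nonnegative concave $\psi$. Together with (4), it gives $\operatorname{tr}\psi(K)\le r$.

Also $0\preceq\psi(K)\preceq I$. Thus $\operatorname{tr}(S^\top S\psi(K))$ is at most the sum of the $r$ largest eigenvalues of $S^\top S$. By (3), a best rank-$r$ approximation of $S$ lies in $O_t$.

By Lemmas 2 and 3, $\bigcup_tO_t$ is path connected. It contains $sA$ and $sB$, and $\Phi<\Lambda$ on it. By convexity, the segments $[A,sA]$ and $[B,sB]$ also lie below $\Lambda$. This proves the bound.

For equality, take complementary coordinate projections $\Pi_A,\Pi_B$ of ranks $r,l$ in $\mathbb R^{r+l}$. Let $A=\Pi_A/\sqrt r$, $B=\Pi_B/\sqrt l$, and
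$$\Phi(Z)=\tfrac\kappa2\|Z\|^2-\tfrac{\kappa-1}2(a^2+b^2)-(a+b),\qquad a=\langle Z,A\rangle,\quad b=\langle Z,B\rangle .$$
Then $\Phi(A)=\Phi(B)=-\frac12=:\lambda$ and $\Phi(0)=0$. We may assume $e=\kappa\sqrt\rho-1>0$, since otherwise $D_\rho=0$.

On $\mathcal M_r$ we have $\|Z\|^2\ge(\operatorname{tr}Z)^2/r=(a+\sqrt\rho\,b)^2$. For $w\in(0,1)$, every path from $A$ to $B$ has a point where $(a,b)=\nu(1-w,w)$ for some real $\nu$. At that point
$$\Phi\ge\tfrac12Q\nu^2-\nu,\qquad Q=1+2ew(1-w)-\kappa(1-\rho)w^2 .$$
The choice $w=e/(2e+\kappa(1-\rho))$ gives $Q=1/s$. Hence $\Phi\ge-s/2$ there, as required. ∎

If $B$ is the unconstrained minimizer, the barrier can be bounded by the excess loss alone.

**Theorem 6.** *Let $B\in\mathcal M_l$ minimize $\Phi$ over all matrices, with $\Phi(B)=0$. Put $\omega=\kappa-1$. Then every $A\in\mathcal M_r$ satisfies $h(A,B)\le C_\rho\Phi(A)$, where*
$$C_\rho=1+\max\left\{\frac{(\omega uv-1)_+^2}{\omega(u+v)^2}\ :\ u,v\ge0,\ \frac{u^2}\rho+v^2=1\right\}.$$
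*For every $\kappa,r,l$, this constant is attained by a quadratic $\Phi$. It equals $1$ exactly when $\delta\le1/(1+\sqrt\rho)$. For $l=r$ and $\delta\ge\frac12$,*
$$C_1=\frac1{4\delta(1-\delta)} .$$

*Proof.* Put $\Delta=S_A-B$ and $N=S_A-A$. For $\tau\in[0,1]$, let $t=1-\tau$ and $S_\tau=B+\tau\Delta$.

*Step 1: interpolating the majorants.* Evaluating $U_A(Z)\ge\Phi(Z)\ge\frac12\|Z-B\|^2$ at $Z=B+\frac\kappa\omega\Delta$ shows that $\eta:=c_A-\frac{\kappa}{2\omega}\|\Delta\|^2\ge0$. Define
$$U^\tau(Z)=\tau\eta+\tfrac\kappa2\big(\tau^2\|\Delta\|^2/\omega+\|Z-S_\tau\|^2\big).$$
Then $U^1=U_A$ and $U^0=U_B$.

Write any $Z$ as $\tau Z_1+tZ_0$, with $Z_1=Z+\frac{t\kappa}{\omega}\Delta$ and $Z_0=Z-\frac{\tau\kappa}{\omega}\Delta$. Then $Z_1-S_A=Z-S_\tau+\frac t\omega\Delta$ and $Z_0-B=Z-S_\tau-\frac\tau\omega\Delta$. Strong convexity gives
$$\Phi(Z)\le\tau U_A(Z_1)+tU_B(Z_0)-\frac{\tau t\kappa^2}{2\omega^2}\|\Delta\|^2=U^\tau(Z).$$

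Let $d$ be the distance from $S_\tau$ to $\mathcal M_r$. We will prove
$$\tau^2\|\Delta\|^2/\omega+d^2\le C_\rho\big(\|\Delta\|^2/\omega+\|N\|^2\big).\tag{5}$$
This implies $\min_{\mathcal M_r}U^\tau\le C_\rho U^1(A)=C_\rho\Phi(A)$. The bound then follows from Lemmas 2 and 3, applied to $\{Z\in\mathcal M_r:U^\tau(Z)<\Lambda\}$ for any $\Lambda>C_\rho\Phi(A)$.

*Step 2: reduction to scalars.* Inequality (5) is trivial if $\tau=0$ or $\Delta=0$. Otherwise we may assume $\|\Delta\|=1$, by homogeneity. Let $\Pi$ project onto the row space of $B$, and put $\Pi'=I-\Pi$, $v=\|\Delta\Pi\|$ and $\nu=\|N\Pi\|$. We have
$$S_\tau\Pi'=\tau\Delta\Pi'=\tau(A+N)\Pi',\qquad S_\tau\Pi=(A+N-t\Delta)\Pi .$$
Approximating $S_\tau$ by $A(\Pi+\tau\Pi')$ gives
$$d^2\le\|N\Pi'\|^2+(\nu+tv)^2.$$

Alternatively, keep $S_\tau\Pi$ and the $r-l$ leading singular components of $S_\tau\Pi'$. The squared singular values of $\Delta\Pi'$ with indices $r-l+1,\dots,r$ sum to at most $\rho(1-v^2)$. The later ones sum to at most $\|N\Pi'\|^2$, since $A\Pi'\in\mathcal M_r$. Thus
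$$d^2\le\|N\Pi'\|^2+\tau^2\rho(1-v^2).$$

Let $u=\min\{\sqrt{\rho(1-v^2)},\ (\nu+tv)/\tau\}$. Since $C_\rho\ge1$, it suffices to show
$$\tau^2(1+\omega u^2)\le C_\rho(1+\omega\nu^2).\tag{6}$$

*Step 3: the scalar inequality.* From $\tau u\le\nu+tv$ we get $\tau^2u^2\le\nu^2+2\tau tuv$. If $\omega uv\le1$, the left side of (6) is therefore at most $\tau^2+2\tau t+\omega\nu^2\le1+\omega\nu^2$.

If $\omega uv>1$, use $\tau(u+v)\le\nu+v$ and $\omega(\nu+v)^2\le(1+\omega\nu^2)(1+\omega v^2)$ to obtain
$$\frac{\tau^2(1+\omega u^2)}{1+\omega\nu^2}\le\frac{(1+\omega u^2)(1+\omega v^2)}{\omega(u+v)^2}=1+\frac{(\omega uv-1)^2}{\omega(u+v)^2}.$$
The last expression increases when $(u,v)$ is scaled up to the ellipse $u^2/\rho+v^2=1$. It is therefore at most $C_\rho$.

*Step 4: equality.* Suppose $C_\rho>1$, since otherwise equality is automatic, and let $(u,v)$ attain the maximum. With $\Pi_A,\Pi_B$ as in the example for Theorem 5, put
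$$\beta=v+\frac1{\omega v},\qquad A=\frac{u\Pi_A}{\sqrt l},\qquad B=\frac{\beta\Pi_B}{\sqrt l},\qquad T=\frac{u\Pi_A-v\Pi_B}{\sqrt l}.$$
Since $\|T\|=1$, the function
$$\Phi(Z)=\tfrac\kappa2\min_{\tau\in\mathbb R}\big(\tau^2/\omega+\|Z-B-\tau T\|^2\big)=\tfrac\kappa2\|Z-B\|^2-\tfrac\omega2\langle Z-B,T\rangle^2$$
is $\kappa$-conditioned. The minimizing $\tau$ is continuous in $Z$, and equals $0$ at $B$ and $1$ at $A$. In particular, $\Phi(A)=\frac\kappa2\beta^2/(1+\omega v^2)$.

Along any path from $A$ to $B$, the minimizing $\tau$ takes the value $\tau_*=\beta/(u+v)$, which lies in $(0,1)$ because $\omega uv>1$. The matrix $B+\tau_*T=\tau_*uI/\sqrt l$ is at distance $\tau_*u$ from $\mathcal M_r$. At that point of the path,
$$\Phi\ge\tfrac\kappa2\tau_*^2(1/\omega+u^2)=C_\rho\Phi(A).$$

Finally, the maximum of $uv$ on the ellipse is $\sqrt\rho/2$, which gives the criterion for $C_\rho=1$. For $\rho=1$ we have $(u+v)^2=1+2uv$, and the maximum defining $C_1$ occurs at $uv=\frac12$. For $\omega\ge2$ this gives $C_1=(\omega+2)^2/(8\omega)=1/(4\delta(1-\delta))$. ∎

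**Remark 4.1.** Both theorems apply to rank-constrained matrix sensing with restricted isometry constant $\delta$ of order $r+l$. Restrict the least-squares loss to matrices whose column and row spaces lie in the sums of those of $A$ and $B$. All such matrices have rank at most $r+l$. After scaling, the restriction is $\kappa$-conditioned with $\kappa=\frac{1+\delta}{1-\delta}$.

## 5 Main Results

### 5.1 Assumptions and Preliminary Lemmas

**Assumption 1.** The parameter $\theta$ ranges over a Euclidean space, $d_z\ge1$, and $x$ and $g(\theta,x)$ are square integrable under the input distribution $P$.

**Assumption 2.** $F(\xi)=\mathcal L(f_\xi)$, where $\mathcal L$ is $\kappa$-conditioned on $L^2(P;\mathbb R^{d_y})$ and $\kappa\ge1$.

For example, Assumption 2 holds for a finite risk $\mathcal L(f)=\mathbb E\,L(f(x),y)$ whose loss has Hessian, in the prediction, between $I$ and $\kappa I$.

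Let $D=D(r,d_y,d_z,\kappa)$ be the least nonnegative constant such that, in every instance,
$$h(\xi_A,\xi_B)\le\lambda+D\,(F_0-\lambda)_+\qquad\text{for all }\lambda\ge F^*\text{ and }\xi_A,\xi_B\in\Omega_F(\lambda).$$

The identity shortcut adds a difficulty that Section 4 does not have. The row space of $[I,V]$ ranges over only one chart of the Grassmannian, and our paths must stay in that chart. Put $n=r+d_z$, fix a subspace $H\subset\mathbb R^n$ of dimension $d_z$, and let
$$\mathcal C=\{E\in\mathrm{Gr}(r,n):E\cap H=0\}.$$
The next lemma replaces Lemma 3.

**Lemma 7.** *With $q$ and $\mu_i$ as in Lemma 3, let*
$$\mathcal O(M,c)=\{E\in\mathcal C:\ q(E)>c,\ \text{and }q(E')>c-\mu_{r+1}\text{ for some hyperplane }E'\text{ of }E\}.$$
*If $c<\mu_1+\dots+\mu_{r-1}+\mu_{r+1}$, this open set is nonempty and path connected.*

*Proof.* By Lemma 3, $\{E'\in\mathrm{Gr}(r-1,n):q(E')>c-\mu_{r+1}\}$ is a nonempty connected manifold. The condition $E'\cap H\ne0$ says that the $r\times(r-1)$ matrix of the map $E'\to\mathbb R^n/H$ is rank deficient. This defines a closed finite union of submanifolds of codimension at least two, which is empty if $r=1$. Removing it leaves a nonempty connected manifold $T$.

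Fix $E'\in T$, and let $\ell$ be a linear form with kernel $E'+H$. The subspaces $E\in\mathcal C$ with $E\supset E'$ and $q(E)>c$ are exactly the spaces $E'+\mathbb Rv$ with
$$v\perp E',\qquad\ell(v)=1,\qquad Q(v):=v^\top Mv-(c-q(E'))\|v\|^2>0.\tag{7}$$

The span of $r+1$ leading eigenvectors meets $E'^\perp$ in dimension at least two, and $Q$ is positive definite on that span. Choose a plane in the intersection. After a small perturbation inside $E'^\perp$, the form $Q$ is still positive definite on the plane and $\ell$ is not identically zero on it. So the plane has a basis $v_0,w$ with $\ell(v_0)=1$ and $\ell(w)=0$. The whole line $v_0+\mathbb Rw$ satisfies (7).

Let $v$ be any solution of (7). The function $\tau\mapsto Q(v+\tau w)$ is convex, so it is positive on at least one of the half-lines $\tau\ge0$ and $\tau\le0$. Since $Q(w)>0$, the entire segment from $v+\tau w$ to $v_0+\tau w$ satisfies (7) when $|\tau|$ is large. Hence the solutions of (7) form a nonempty path-connected set.

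Apply Lemma 2 over $T$, with the local selections $E''\mapsto E''+\mathbb Rv_0$. ∎

### 5.2 Main Theorem

**Theorem 8.** *If $d_y<r$, then $D=0$. If $d_y\ge r$, put $k=\min\{r,\ d_z,\ d_y-r\}$. Then*
$$\max\left\{\frac{\kappa}{\kappa+r-1},\ \frac{(\kappa-1)k}{4r+(\kappa-3)k}\right\}\ \le\ D\ \le\ \max\left\{\frac{\kappa}{\kappa+r-1},\ \frac{(\kappa-1)k}{r+\kappa k}\right\}.$$
*The bounds coincide if $k\in\{0,1,r\}$ or $\kappa=1$, and always differ by a factor of at most four. The lower bound already holds for finitely supported data and the trainable ReLU branch $g(\theta,x)=\sigma(\theta x)$.*

*Proof.* Steps 1–3 prove the upper bound. Steps 4 and 5 prove the two terms of the lower bound. Set $s=1$ if $d_y<r$, and otherwise set
$$s=\min\left\{\frac{r-1}{r-1+\kappa},\ \frac{r+k}{r+\kappa k}\right\}.$$
The upper bound asserts that $D\le1-s$. When $d_y\ge r$, this choice of $s$ gives
$$\psi(s)\le1-\frac1r,\qquad (r+k)\,\psi\Big(\frac{sr}{r+k}\Big)\le r.\tag{8}$$

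*Step 1: reduction to matrices.* If $\lambda\ge F_0$, scale $W$ to zero and then change the other parameters freely. So assume $F^*\le\lambda<F_0$, and fix $\Lambda>s\lambda+(1-s)F_0$.

Let $W^*$ be an optimal linear predictor. It suffices to join any $(W_A,V_A,\theta)\in\Omega_F(\lambda)$ to $(W^*,0,\theta)$ below $\Lambda$, because $\theta$ has no effect once $V=0$.

Fix $\theta$. For $\epsilon>0$, put $\phi=(x,g(\theta,x))\in\mathbb R^n$, $G=(\mathbb E\,\phi\phi^\top+\epsilon I)^{1/2}$, and
$$\Phi(Z)=\mathcal L(ZG^{-1}\phi)+\tfrac\epsilon2\|ZG^{-1}\|^2 .$$
Since $\|Z\|^2=\mathbb E\|ZG^{-1}\phi\|^2+\epsilon\|ZG^{-1}\|^2$, the function $\Phi$ is $\kappa$-conditioned. Also $\Phi(0)=F_0$, and $F(W,V,\theta)\le\Phi(Z)$ for $Z=W[I,V]G$.

Let $A,B$ be the matrices of the two endpoints. Then $\Phi(A),\Phi(B)\le\lambda+O(\epsilon)$. Choose $\epsilon$ so small that $\lambda'=\max\{\Phi(A),\Phi(B)\}$ satisfies $\lambda'<F_0$ and $s\lambda'+(1-s)F_0<\Lambda$.

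Let $H$ be the row space of $[0,I]G$. Sending $V$ to the row space $E$ of $[I,V]G$ is a homeomorphism onto $\mathcal C$. We may therefore identify the parameters $(W,V)$ with the pairs $(E,Z)$ such that $E\in\mathcal C$ and $Z=Z\Pi_E$. Write the endpoints as $(E_A,A)$ and $(E_B,B)$.

*Step 2: the spectral estimate.* Put
$$X_t=s\big((1-t)A+tB\big),\qquad S_t=S_{X_t},\qquad M_t=S_t^\top S_t,\qquad b_t=\|S_t\|^2-\tfrac2\kappa(\Lambda-c_{X_t}).$$
Let $q_t(E)=\operatorname{tr}(M_t\Pi_E)$. Then $U_{X_t}(S_t\Pi_E)<\Lambda$ exactly when $q_t(E)>b_t$. We claim that the eigenvalues of $M_t$ satisfy
$$b_t<\mu_1+\dots+\mu_{r-1}+\mu_{r+1}.\tag{9}$$

Lemma 4, applied with projections of rank $r$, gives $b_t<\operatorname{tr}(M_t\psi(K))$. If $d_y<r$, the right side of (9) equals $\operatorname{tr}M_t$, and the claim follows from $\psi(K)\preceq I$.

Now let $d_y\ge r$. If $d_y<n$, apply Lemma 4 to the transposed matrices instead. This replaces $M_t$ by $S_tS_t^\top$, which has the same nonzero eigenvalues. In either case,
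$$K\preceq sI,\qquad \operatorname{tr}K=sr,\qquad \operatorname{rank}K\le\min\{2r,n,d_y\}=r+k.$$
By (8) and Jensen's inequality, $\psi(K)\preceq(1-\frac1r)I$ and $\operatorname{tr}\psi(K)\le r$. Let $p_i$ be the diagonal entries of $\psi(K)$ in an eigenbasis belonging to the $\mu_i$. Then
$$b_t<\sum_ip_i\mu_i\le r\mu_{r+1}+\Big(1-\frac1r\Big)\sum_{i\le r}(\mu_i-\mu_{r+1})\le r\mu_{r+1}+\sum_{i<r}(\mu_i-\mu_{r+1}).$$
This is (9).

*Step 3: the path.* Define
$$O_t=\{(E,Z):\ E\in\mathcal O(M_t,b_t),\ Z=Z\Pi_E,\ U_{X_t}(Z)<\Lambda\}.$$
For each $E\in\mathcal O(M_t,b_t)$, the admissible $Z$ form a convex set containing $S_t\Pi_E$. By (9) and Lemmas 7 and 2, $O_t$ is nonempty and path connected. Its defining inequalities are strict and continuous in $t$, so $\bigcup_tO_t$ is path connected too. On this union $F<\Lambda$.

We check that $(E_A,sA)\in O_0$. First, $U_{X_0}(sA)=\Phi(sA)<\Lambda$. Next, Lemma 4 with $K=s\Pi_{E_A}$ gives $\psi(s)q_0(E_A)>b_0$.

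Compress $M_0$ to $E_A$, and let $E'\subset E_A$ be the hyperplane orthogonal to an eigenvector of least eigenvalue. That eigenvalue is zero if $d_y<r$, and is always at most $q_0(E_A)/r$. Using (8) when $d_y\ge r$, we obtain
$$q_0(E_A)\ge q_0(E')\ge\psi(s)q_0(E_A)>b_0 .$$
Since $\mu_{r+1}\ge0$, this shows $(E_A,sA)\in O_0$. In the same way $(E_B,sB)\in O_1$.

By convexity, scaling $W$ to $sW$ at either endpoint stays below $\Lambda$. The upper bound follows.

*Step 4: the cost of reversing orientation.* Let $d_y\ge r$, and let $x$ be uniform on $\{\sqrt r\,e_i\}_{i\le r}$. The coordinates of $x$ form an orthonormal basis of $L^2(P)$, so predictors are matrices $Z\in\mathbb R^{d_y\times r}$. Let $B$ have top block $I_r/\sqrt r$ and zeros below it, and put
$$\mathcal L(Z)=\tfrac\kappa2\|Z\|^2-\tfrac{\kappa-1}2a^2-a,\qquad a=\langle Z,B\rangle .$$
Then $F_0=0$ and $F^*=\mathcal L(B)=-\frac12$.

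Two parameter points represent $B$. One has $W=B$ and $V=0$. The other has $Vg=-2\sigma(x_1)e_1$, which negates the first coordinate of the stream, and has the first column of $W$ negated. The determinant of the top $r\times r$ block of $W$ has opposite signs at these points. It therefore vanishes somewhere on every path between them.

At such a point the top block of $Z$ has rank at most $r-1$, so $ra^2\le(r-1)\|Z\|^2$. Minimizing over $a$ gives
$$\mathcal L(Z)\ge-\frac12\cdot\frac{r-1}{\kappa+r-1}.$$
This includes $r=1$, where $a=0$. Hence $D\ge\kappa/(\kappa+r-1)$.

*Step 5: the cost of turning the range.* Let $k\ge1$, and let $x$ be uniform on $\{\pm\sqrt r\,e_i\}_{i\le r}$. In the orthonormal basis $x_1,\dots,x_r,|x_1|,\dots,|x_r|$, predictors are $d_y\times2r$ matrices. Every predictor of the form (1) has rank at most $r$.

Let $B$, $A$ and $J$ be the diagonal zero-one matrices with ones in positions $[1,r]$, $[k+1,k+r]$ and $[1,r+k]$, respectively. Then $B$ is a linear predictor. The matrix $A$ is a linear readout of the stream
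$$x+2\sum_{j\le k}\sigma(-x_j)e_j=(|x_1|,\dots,|x_k|,x_{k+1},\dots,x_r),$$
so the network represents it. Put
$$\mathcal L(Z)=\tfrac12\|Z\|^2+\tfrac{\kappa-1}2\operatorname{dist}^2\big(Z,\operatorname{span}(A,B)\big)-\langle Z,J\rangle .$$
Then $F_0=0$ and $\mathcal L(A)=\mathcal L(B)=-r/2$. On $\mathcal M_r$ we have $\langle Z,J\rangle\le\sqrt r\|Z\|$, so $F^*=-r/2$.

Every path from $A$ to $B$ has a point with $\langle Z,A-B\rangle=0$. There the projection of $Z$ onto $\operatorname{span}(A,B)$ is parallel to $A+B$. The squared singular values of $A+B$ sum to $4r-2k$, and the largest $r$ of them sum to $4r-3k$. The squared distance in $\mathcal L$ is thus at least $\frac{k}{4r-2k}\|Z\|^2$, and
$$\mathcal L(Z)\ge\tfrac Q2\|Z\|^2-\sqrt r\|Z\|\ge-\frac r{2Q},\qquad Q=1+\frac{(\kappa-1)k}{4r-2k}.$$
Hence $D\ge1-1/Q=\frac{(\kappa-1)k}{4r+(\kappa-3)k}$.

It remains to compare the bounds. Their second terms both equal $\delta$ when $k=r$. They are both dominated by the first term when $k\le1$ or $\kappa=1$. In general, $4r+(\kappa-3)k\le4(r+\kappa k)$. ∎

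For $\kappa=1$, the risk in Step 4 is the squared loss up to a constant. For $\kappa>1$, the extremal risks are general quadratic functionals. The next result shows that a loss averaged over samples has the same limiting depth $\delta$, at a local minimum that is worse than the linear predictor.

**Theorem 9.** *Let $\kappa>1$, $r\ge3$, $d_y=2r$ and $\epsilon>0$. For unit labels $y$, consider the loss*
$$L(\hat y,y)=\tfrac12\|\hat y-y\|^2+\tfrac{\kappa-1}2\|\hat y-\langle\hat y,y\rangle y\|^2,$$
*whose Hessian eigenvalues are $1$ and $\kappa$. There is a finitely supported distribution with the following property. Let $g$ be any branch, continuous in $\theta$, such that $Vg(\theta,\cdot)$ can take arbitrary values on the inputs. Then $F$ has a local minimum $\xi$ with $F^*<F(\xi)<F_0$, and every path from $\xi$ to a point of smaller loss rises by at least*
$$\Big(\delta\,\frac{r-2}{r+2}-\epsilon\Big)\big(F_0-F(\xi)\big).$$

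*Proof.* By Carathéodory's theorem, there is a finitely supported random unit vector $u\in\mathbb R^r$ whose moments up to order four are those of the uniform distribution on the sphere. Fix a small $\eta>0$ and put $p=\frac12-\eta$. The data form two groups:
$$(x,y)=\big(\eta u,\ (u,0)\big)\ \text{ with probability }p,\qquad (x,y)=\big(u,\ (0,u)\big)\ \text{ with probability }1-p .$$
Then $F_0=\frac12$.

Let $\xi$ have $W=\binom I0$, with stream equal to $u$ on the first group and to $0$ on the second. Then $F(\xi)=(1-p)/2$. The linear predictor $W=\binom0I$ has loss $p(1+\kappa\eta^2)/2$, which is smaller when $\eta$ is small.

Consider any parameter point at which $W$ has rank $r$. Let $\Pi$ project onto the range of $W$, and put $c=\|\Pi y\|^2$. A prediction in that range satisfies $\langle\hat y,y\rangle^2\le c\|\hat y\|^2$. Minimizing $L$ under this constraint gives
$$2(F_0-F)\le\mathbb E\,\chi(c),\qquad\chi(c)=\frac c{\kappa-(\kappa-1)c}.\tag{10}$$

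Let $rw$ be the trace of the lower right block of $\Pi$. The mean of $c$ is $1-w$ on the first group and $w$ on the second. Each diagonal block $R$ of $\Pi$ satisfies $\operatorname{tr}R^2\le\operatorname{tr}R$ and
$$\mathbb E(u^\top Ru)^2=\frac{(\operatorname{tr}R)^2+2\operatorname{tr}R^2}{r(r+2)}.$$
So on each group the variance of $c$ is at most $2w(1-w)/(r+2)$.

Since $\chi(c)\le c-\frac{\kappa-1}\kappa c(1-c)$, it follows that
$$\mathbb E\chi(c)\le p+2\eta w-\frac{\kappa-1}\kappa\cdot\frac r{r+2}\,w(1-w).$$
For small $\eta$, this is at most $p$ for all $w\le\frac12$. We have $w=0$ at $\xi$. By (10), $\xi$ is a local minimum, and every full-rank point of smaller loss has $w>\frac12$.

Rank-deficient matrices $W$ have codimension $r+1$. An arbitrarily small perturbation therefore makes $W$ full rank along a given escape path, and that path then passes through $w=\frac12$. On $[0,1]$,
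$$\chi(c)-\chi(\tfrac12)-\chi'(\tfrac12)(c-\tfrac12)=\frac{4\kappa(\kappa-1)(c-\frac12)^2}{(\kappa+1)^2\big(\kappa-(\kappa-1)c\big)}\le4\delta(c-\tfrac12)^2 .$$
At $w=\frac12$ we conclude that
$$\mathbb E\chi(c)\le\frac1{\kappa+1}+\frac{2\delta}{r+2}=\frac12\Big(1-\delta\,\frac{r-2}{r+2}\Big).$$
By (10), the relative rise is at least $1-\frac1{2p}\big(1-\delta\frac{r-2}{r+2}\big)$. Taking $\eta$ small enough proves the claim. ∎

### 5.3 Discussion

Theorem 8 shows that no bound on the condition number yields the connectedness stated in Remark 4.1 of Wang et al. [2020]. Even the squared loss has worst-case relative depth exactly $1/r$ once $d_y\ge r$.

Step 4 also shows that their Theorem 6 must exclude the boundary case $d_y=r$. Its proof moves paths off the rank-deficient matrices because that set has measure zero, but singular square matrices separate the parameter space. This is consistent with Kawaguchi and Bengio [2019], since the two separated points in Step 4 are both global minima. Our results do not concern the regularized model in the main theorem of Wang et al.

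Comparing Theorems 5 and 8 isolates the effect of the identity shortcut. For $k=r$ and $\kappa>1$, it has the same worst-case depth as an unrestricted rank constraint exactly when $r\ge(3\kappa-1)/(\kappa-1)$. At smaller widths its worst-case valleys are strictly deeper.

The results have three limitations. For $1<k<r$, a factor of up to four may separate our bounds. For losses averaged over samples with $\kappa>1$, Theorem 9 matches the upper bound only as $r\to\infty$. Losses that are not strongly convex, such as cross-entropy, fall outside Assumption 2.

## 6 Conclusion

We studied the depth of the valleys of a residual unit whose outputs are at least as numerous as its stream coordinates. For the squared loss, the worst-case relative depth is $1/r$, so width makes these valleys shallow. With condition number $\kappa>1$, at least $2r$ outputs and at least $r$ branch features, it is exactly $(\kappa-1)/(\kappa+1)$ at all large widths, and a more expressive branch does not remove it. The same proofs extend the known thresholds of low-rank optimization to exact barrier heights.
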